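\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\def\A{{\mathcal A}}
\def\FF{{\mathbb F}}
\newcommand{\bey}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}

\begin{document}

\title{On short proofs of the bounds for generic erasure correcting sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahlswede and Aydinian bounded from both sides the minimum size $F(r,s)$ of a
binary generic $(r,s)$--erasure correcting set and the minimum size $G_1(r,s)$
of an $(r,s)$--set, for $2\le s<r$. We give a short self-contained proof of
these bounds. The lower bounds come from one lemma on linear forms and from the
fact that two crossing flats span the space. The same lemma gives the stronger
estimate $F(r,s)\ge 2^{s-1}r/s$, which is within a factor $2s\ln 2$ of the upper
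bound. The simplification lies mainly in the lower bounds for $F(r,s)$. For
$G_1(r,s)$ we adapt a known count for affine blocking sets, and both upper bounds
follow from one standard greedy covering.
\end{abstract}

\begin{IEEEkeywords}
Iterative decoding, generic erasure correcting set, intersecting code, affine
blocking set
\end{IEEEkeywords}

\section{Introduction}

An iterative decoder for the binary erasure channel looks for a parity check
that involves exactly one erased position, recovers that position, and repeats.
Its success therefore depends on the list of checks it is given \cite{DPTRU},
\cite{SV}. An erasure pattern is {\it correctable} if it contains the support of
no nonzero codeword. Hollmann and Tolhuizen \cite{HT2} asked for one rule for
choosing checks that serves all codes of a given codimension. They call
$\A\subseteq\FF_2^r$ a {\it generic $(r,s)$--set} if, for every binary matrix $H$
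with $r$ rows and rank $r$, the checks $aH$ with $a\in\A$ decode all correctable
patterns of size at most $s$ in the code with parity check matrix $H$. The least
size of such a set is $F(r,s)$.

We use the following notation. We write $\FF=\FF_2$, $\log=\log_2$, and $\bey rs$
for the binary Gaussian coefficient. A {\it $k$--flat} is any coset of a
$k$--dimensional subspace. A {\it projection} is a surjective linear map
$\pi:\FF^r\to\FF^s$. When a set $\A\subseteq\FF^r$ is given, the vectors of
$\FF^s\setminus\pi(\A)$ are the {\it holes} of $\pi$.

Two stronger notions appear in \cite{HT}. The set $\A$ is an {\it $(r,s)$--set}
if the all-one vector is a hole of no projection onto $\FF^s$. It is
{\it $(r,s)$--good} if no projection onto $\FF^s$ has any hole, that is, if $\A$
meets every $(r-s)$--flat. The least sizes are $G_1(r,s)$ and $G(r,s)$
respectively, and we put $G(r,0)=1$.

Hollmann and Tolhuizen \cite{HT} showed that both functions have linear order in
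$r$ for fixed $s$. Their lower bounds are $F(r,s)\ge r$ and
$G_1(r,s)\ge 2^{s-1}(r-s+2)-1$. Ahlswede and Aydinian improved the lower and the
upper bounds, and their main result is the following.

\begin{theo}\cite{AA}\label{main}
Let $2\le s<r$. Then
\begin{align}
G_1(r,s)&\ge 3\cdot2^{s-2}(r-s)+5\cdot2^{s-2}-2,\label{Glow}\\
F(r,s)&\ge 2^{s-1}+r-s,\label{Flow1}\\
F(r,s)&> G_1(r-\lceil s/2\rceil,\lfloor s/2\rfloor),\label{Flow2}\\
G_1(r,s)&<\frac{(r-s+1)s+2}{-\log(1-2^{-s})},\label{Gup}\\
F(r,s)&<\frac{rs-\log s!}{-\log(1-s2^{-s})}.\label{Fup}
\end{align}
For $s\ge3$ the inequality (\ref{Flow1}) is strict.
\end{theo}

The introduction of \cite{AA} prints (\ref{Flow1}) as strict for $s=2$ as well.
That case must be excluded, since $F(r,2)=r$ \cite{HT2}.

In \cite{AA} the lower bounds are reached through intersecting codes. The proof
of (\ref{Glow}) is an induction involving the extreme weights of a code and of
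its restrictions. The proof of (\ref{Flow2}), the only one we know of, passes
through a structure theorem for generic sets and an analysis of intersecting
subsets of codewords. Here we work with holes throughout. Each lower bound then
takes one paragraph, with no induction and no auxiliary codes, and no outside
result is used.

The paper is organized as follows. Section II restates the definitions in terms
of holes and proves the one lemma that we need. Section III describes related
problems and says which ideas come from earlier work. In Section IV we prove
(\ref{Glow})--(\ref{Flow2}). In particular, we show that for $2\le s\le r$
$$
G_1(r,s)\ge(2^s-1)(r-s+1),\qquad F(r,s)\ge\frac{2^{s-1}}{s}\,r .
$$
The first estimate is known, and the second appears to be new. Section V gives
(\ref{Gup}) and (\ref{Fup}). Along the way we recover the min--max and product
forms of the bounds \cite[Theorems 11--13]{AA}.

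\section{Properties of generic sets and good sets}

The first two statements only translate the definitions. They are essentially
contained in \cite{HT2}, \cite{HT} and \cite{AA}, and we prove them for
completeness.

\begin{prop}\label{holes}
Let $1\le s\le r$. A set $\A\subseteq\FF^r$ is a generic $(r,s)$--set if and only
if there is no projection onto $\FF^s$ whose holes span $\FF^s$.
\end{prop}
\begin{IEEEproof}
A pattern of size $t$ is correctable exactly when the corresponding $r\times t$
submatrix $M$ of $H$ has rank $t$, and every such $M$ occurs for some $H$. The
decoder can make a step exactly when $aM$ is a unit vector for some $a\in\A$.
Thus $\A$ fails to be generic if and only if, for some $1\le t\le s$, some
projection onto $\FF^t$ has all unit vectors as holes. After a change of basis,
this says that its set $S$ of holes spans $\FF^t$. We may take $t=s$, because any
extension to a projection onto $\FF^s$ has the spanning set $S\times\FF^{s-t}$
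among its holes.
\end{IEEEproof}

\begin{prop}\label{good}
Let $1\le s\le r$. Then $G_1(r,s)=G(r,s)-1$. Moreover $G(r,s)\ge G(r',s')$
whenever $s'\le s$ and $1\le s'\le r'\le r$.
\end{prop}
\begin{IEEEproof}
By a change of basis in $\FF^s$, an $(r,s)$--set has no nonzero holes, so adding
$0$ makes it good. Conversely, translates of good sets are good. Hence a
smallest good set may be assumed to contain $0$, and deleting $0$ leaves an
$(r,s)$--set. Finally, an $(r,s)$--good set is $(r,s')$--good, and its image
under a projection onto $\FF^{r'}$ is $(r',s')$--good.
\end{IEEEproof}

The next lemma produces holes from a part of $\A$ that spans too little.

\begin{lemm}\label{key}
Let $2\le s\le r$, let $\A\subseteq\FF^r$, and let $\pi:\FF^r\to\FF^{s-1}$ be a
projection. For $T\subseteq\pi(\A)$ put $\A_T=\A\cap\pi^{-1}(T)$. If $\A_T$ does
not span $U=\pi^{-1}(\operatorname{span}T)$, then some projection onto $\FF^s$
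has all vectors of $T\times\{1\}$ as holes.
\end{lemm}
\begin{IEEEproof}
Take a linear form $f$ on $\FF^r$ that vanishes on $\A_T$ but not on all of $U$.
If $f=g\circ\pi$ for a linear form $g$, then $g$ vanishes on $\pi(\A_T)=T$, so
$f$ vanishes on $U$, a contradiction. Hence $(\pi,f)$ maps onto $\FF^s$. It sends
no $a\in\A$ into $T\times\{1\}$, since $\pi(a)\in T$ forces $f(a)=0$.
\end{IEEEproof}

\section{Relation to other problems and earlier proofs}

Nothing in this section is used in the proofs.

{\it Intersecting codes}: A binary linear code is $s$--wise intersecting
\cite{CL} if any $s$ independent codewords have a common nonzero coordinate. The
columns of a generator matrix of such a code of dimension $r$ form an
$(r,s)$--set, and conversely \cite{AA}. So $G_1(r,s)$ is the least length of
these codes.

{\it Affine blocking sets}: A subset of $\FF_q^r$ that meets all affine subspaces
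of codimension $s$ has at least $(q^s-1)(r-s+1)+1$ points; see
\cite[Section 3]{B} and \cite[eq.\ (1)]{BDGP}. This is deduced from the case
$s=1$, due to Jamison \cite{Jam} and to Brouwer and Schrijver \cite{BS}, by
counting around a flat that contains just one point of the set. A similar count
is used in \cite{HN}. Our proof of Theorem \ref{thG} is this count for $q=2$,
with Lemma \ref{key} in place of the Jamison--Brouwer--Schrijver theorem. We
claim no further simplification of it.

{\it Generic sets}: Hollmann and Tolhuizen \cite{HT2} proved that a generic set
spans $\FF^r$. Lemma \ref{key} is a local version of their argument. What is new
in Theorem \ref{thF} is that many small parts of a generic set must each span
$\FF^r$. The splitting $s=t+(s-t)$ in Theorem \ref{thsplit} is the idea of
\cite[Theorem 12]{AA}. Here it is justified directly, by two crossing flats of
holes.

{\it Covering}: The greedy method of Section V is that of Johnson \cite{J}, Stein
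\cite{St} and Lov\'asz \cite{L}. Covering arguments were applied to these
problems in \cite{AA}, and random choice in \cite{HT} and \cite{BDGP}. We add
only a common treatment of the two problems and the attention to rounding that
(\ref{Gup}) and (\ref{Fup}) require.

\section{Lower bounds for $G_1(r,s)$ and $F(r,s)$}

We first apply Lemma \ref{key} with $T$ a single point.

\begin{theo}\label{thG}
For $2\le s\le r$ we have
\begin{equation}\label{ball}
G_1(r,s)\ge(2^s-1)(r-s+1).
\end{equation}
\end{theo}
\begin{IEEEproof}
Let $\A$ be a smallest $(r,s)$--good set, so that $|\A|=G_1(r,s)+1$. By
minimality some $(r-s)$--flat $W$ meets $\A$ in exactly one point. Translate so
that this point is $0$. Each of the $2^s-1$ subspaces $U\supset W$ of dimension
$r-s+1$ is the kernel of a projection onto $\FF^{s-1}$. As $\A$ is good, Lemma
\ref{key} with $T=\{0\}$ shows that $\A\cap U$ spans $U$. Hence each of the
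disjoint sets $U\setminus W$ contains at least $r-s+1$ nonzero points of $\A$.
\end{IEEEproof}

The right side of (\ref{ball}) exceeds that of (\ref{Glow}) by
$(2^{s-2}-1)(r-s-1)$, which is nonnegative for $2\le s<r$. This proves
(\ref{Glow}).

Next we apply the lemma with $T$ an affine basis.

\begin{theo}\label{thF}
For $2\le s\le r$ we have
\begin{equation}\label{new}
F(r,s)\ge\frac{2^{s-1}}{s}\,r .
\end{equation}
\end{theo}
\begin{IEEEproof}
Let $\A$ be a generic $(r,s)$--set, and take any projection onto $\FF^s$. Its
holes lie in a hyperplane, which we may take to be $x_s=0$. The image of $\A$
then contains $\FF^{s-1}\times\{1\}$, so the first $s-1$ coordinates give a
projection $\pi$ with $\pi(\A)=\FF^{s-1}$. For $x\in\FF^{s-1}$ let
$$
T(x)=\{x,\ x+e_1,\ \ldots,\ x+e_{s-1}\},
$$
where the $e_i$ are the unit vectors. Then $T(x)$ spans $\FF^{s-1}$ and
$T(x)\times\{1\}$ spans $\FF^s$. By Lemma \ref{key} and Proposition \ref{holes},
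the set $\A_{T(x)}$ spans $\FF^r$. Each point of $\A$ lies in $\A_{T(x)}$ for
exactly $s$ values of $x$. Therefore
$s|\A|=\sum_x|\A_{T(x)}|\ge2^{s-1}r$.
\end{IEEEproof}

The right side of (\ref{new}) equals $2^{s-1}+(r-s)2^{s-1}/s$. We have
$2^{s-1}\ge s$, strictly for $s\ge3$. This proves (\ref{Flow1}) and the last
sentence of Theorem \ref{main}.

{\it Remark 1}: Equality holds in (\ref{new}) for $s=2$ and for $s=r$, since
$F(r,2)=r$ and $F(r,r)=2^{r-1}$ \cite{HT2}.

The remaining lower bound does not even need the lemma.

\begin{theo}\label{thsplit}
For $1\le t<s\le r$ we have
\begin{equation}\label{split}
F(r,s)\ge\min\{G(r,t),\ G(r-t,s-t)\}.
\end{equation}
\end{theo}
\begin{IEEEproof}
Let $\A\subseteq\FF^r$ have fewer elements than this minimum. Then some
projection onto $\FF^t$ has a hole $u$. Choose coordinates
$\FF^r=\FF^t\times\FF^{r-t}$ in which this projection is $(x,y)\mapsto x$. The
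points of $\A$ have fewer than $G(r-t,s-t)$ different $y$--parts, so some
projection $\sigma:\FF^{r-t}\to\FF^{s-t}$ misses a vector $v$ on them. The holes
of $(x,y)\mapsto(x,\sigma(y))$ now include the two flats
$$
\{u\}\times\FF^{s-t}\qquad\text{and}\qquad\FF^t\times\{v\}.
$$
Differences within these flats span $\FF^s$, so $\A$ is not a generic
$(r,s)$--set.
\end{IEEEproof}

Take $t=\lceil s/2\rceil$. By Proposition \ref{good} the minimum in (\ref{split})
equals $G(r-t,s-t)=G_1(r-t,s-t)+1$. This proves (\ref{Flow2}).

The min--max form \cite[Theorem 12]{AA} follows as well.

\begin{coro}
For $4\le s<r$ we have
$$
F(r,s)\ge\min_{2\le t\le s}\max\{G(r,t-1),\ G(r-t,s-t)\}.
$$
\end{coro}
\begin{IEEEproof}
The unit vectors and $0$ form an $(r,1)$--good set, so (\ref{new}) gives
$F(r,s)\ge2r\ge G(r,1)$. Hence there is a largest $t\in\{2,\ldots,s\}$ with
$F(r,s)\ge G(r,t-1)$. If $t=s$, the second entry of the maximum is $1$. If $t<s$,
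then $F(r,s)<G(r,t)$, and (\ref{split}) gives $F(r,s)\ge G(r-t,s-t)$.
\end{IEEEproof}

\section{Upper bounds derived by a greedy covering}

Let $2\le s<r$. Let $T\subset\FF^s$ consist either of the all-one vector or of
the $s$ unit vectors, and put $p=|T|2^{-s}$. Consider the hypergraph whose
vertices are the nonzero vectors of $\FF^r$ and whose edges are the sets
$\pi^{-1}(T)$, for all projections $\pi$ onto $\FF^s$. Every edge has $p2^r$
vertices. A set that meets all edges is an $(r,s)$--set in the first case, and a
generic $(r,s)$--set in both cases.

There are $P=\prod_{i=0}^{s-1}(2^r-2^i)<2^{rs}$ projections. If $\gamma$
automorphisms of $\FF^s$ map $T$ onto itself, then each edge comes from at least
$\gamma$ projections. So there are at most $m=P/\gamma$ edges.

{\it $(r,s)$--sets}: Here $p=2^{-s}$ and
$$
\gamma=\prod_{i=1}^{s-1}(2^s-2^i)=2^{s(s-1)}\prod_{i=1}^{s-1}(1-2^{-i})
>2^{s(s-1)-2},
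$$
since the last product is at least $\frac12(1-\sum_{i=2}^{s-1}2^{-i})>\frac14$.
Thus
\begin{equation}\label{mG}
m=(2^s-1)\bey rs<2^{(r-s+1)s+2}.
\end{equation}

{\it Generic $(r,s)$--sets}: Here $p=s2^{-s}$ and $\gamma=s!$. Thus
\begin{equation}\label{mF}
m=\frac1{s!}\bey rs\prod_{i=0}^{s-1}(2^s-2^i)<\frac{2^{rs}}{s!}.
\end{equation}

The product forms \cite[Theorems 11 and 13]{AA} are the two cases of the next
statement.

\begin{theo}\label{thup}
Let $2\le s<r$, and let $p$ and $m$ be as in either case above. If $1\le N<2^r$
and
$$
m\prod_{j=1}^N\Bigl(1-\frac{p2^r}{2^r-j}\Bigr)<1,
$$
then $G_1(r,s)\le N$ in the first case and $F(r,s)\le N$ in the second.
\end{theo}
\begin{IEEEproof}
Choose vertices one at a time, each meeting as many new edges as possible, until
all edges are met. Let $\tau$ be the number of steps, and let $u_j$ be the number
of edges not met after $j$ steps. Before step $j$, all these remaining edges lie
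among the $2^r-j$ unchosen vertices. Averaging over those vertices gives, for
$1\le j\le\tau$,
\begin{equation}\label{step}
u_j\le\Bigl(1-\frac{p2^r}{2^r-j}\Bigr)u_{j-1}\le(1-p)u_{j-1}.
\end{equation}
Since $u_0\le m$, the assumption $\tau>N$ would give $1\le u_N<1$.
\end{IEEEproof}

\begin{coro}
For $2\le s<r$ the bounds (\ref{Gup}) and (\ref{Fup}) hold.
\end{coro}
\begin{IEEEproof}
By (\ref{mG}) and (\ref{mF}) it is enough to show that $m(1-p)^\tau>1$. By
(\ref{step}) we have $u_{\tau-i}\le m(1-p)^{\tau-i}$, so it suffices to find
$i\le\tau$ with $u_{\tau-i}>(1-p)^{-i}$. Note that $\tau\ge F(r,s)\ge r$ by
(\ref{new}). Also $u_{\tau-1}\ge1$, and hence $u_{\tau-2}\ge2$.

If $p\le1/4$, then $i=2$ works, because $2>(4/3)^2$. This proves (\ref{Gup}) for
all $s\ge2$ and (\ref{Fup}) for $s\ge4$.

For (\ref{Fup}) with $s=3$ we have $p=3/8$ and $\tau\ge4$. The $u_j$ are integers,
so (\ref{step}) gives $u_{\tau-3}\ge4$ and $u_{\tau-4}\ge7>(8/5)^4$.

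For $s=2$ we check (\ref{Fup}) directly. An $r\times2$ matrix of rank $2$ has two
distinct nonzero rows, and one of them has weight one. So the unit vectors of
$\FF^r$ meet all edges, and $F(r,2)\le r<2r-1$.
\end{IEEEproof}

This completes the proof of Theorem \ref{main}.

{\it Remark 2}: Since $-\log(1-p)>p/\ln2$, the bounds (\ref{new}) and (\ref{Fup})
give, for $2\le s<r$,
$$
\frac{2^s r}{2s}\le F(r,s)<2^s r\ln2 .
$$
For comparison, (\ref{Gup}) shows that for $s\ge4$ the right side of
(\ref{Flow2}) is $O(s2^{s/2}r)$. For small $s$, however, (\ref{Flow2}) can be
better than (\ref{new}). With (\ref{ball}) it gives $F(r,4)\ge3r-8$, whereas
(\ref{new}) gives $2r$. We do not know whether $F(r,s)\ge c\,2^sr$ holds with an
absolute constant $c>0$.

\begin{thebibliography}{99}

\bibitem{AA} R. Ahlswede and H. Aydinian, ``On generic erasure correcting sets
and related problems,'' arXiv:1108.1161, 2011.

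\bibitem{B} S. Ball, ``The polynomial method in Galois geometries,'' in
{\it Current Research Topics in Galois Geometry}, Nova Science, 2011.

\bibitem{BDGP} A. Bishnoi, J. D'haeseleer, D. Gijswijt, and A. Potukuchi,
``Blocking sets, minimal codes and trifferent codes,'' {\it J. London Math.
Soc.}, 2024; arXiv:2301.09457.

\bibitem{BS} A. E. Brouwer and A. Schrijver, ``The blocking number of an affine
space,'' {\it J. Combin. Theory Ser. A}, vol. 24, pp. 251--253, 1978.

\bibitem{CL} G. Cohen and A. Lempel, ``Linear intersecting codes,''
{\it Discrete Math.}, vol. 56, pp. 35--43, 1985.

\bibitem{DPTRU} C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L.
Urbanke, ``Finite-length analysis of low-density parity-check codes on the binary
erasure channel,'' {\it IEEE Trans. Inform. Theory}, vol. 48, pp. 1570--1579,
2002.

\bibitem{HN} T. H\'eger and Z. L. Nagy, ``Short minimal codes and covering codes
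via strong blocking sets in projective spaces,'' arXiv:2103.07393, 2021.

\bibitem{HT} H. D. L. Hollmann and L. M. G. M. Tolhuizen, ``Generic erasure
correcting sets: bounds and constructions,'' {\it J. Combin. Theory Ser. A},
vol. 113, pp. 1746--1759, 2006.

\bibitem{HT2} H. D. L. Hollmann and L. M. G. M. Tolhuizen, ``On parity check
collections for iterative erasure decoding that correct all correctable erasure
patterns of a given size,'' {\it IEEE Trans. Inform. Theory}, vol. 53, 2007;
arXiv:cs/0507068.

\bibitem{Jam} R. E. Jamison, ``Covering finite fields with cosets of subspaces,''
{\it J. Combin. Theory Ser. A}, vol. 22, pp. 253--266, 1977.

\bibitem{J} D. S. Johnson, ``Approximation algorithms for combinatorial
problems,'' {\it J. Comput. System Sci.}, vol. 9, pp. 256--278, 1974.

\bibitem{L} L. Lov\'asz, ``On the ratio of optimal integral and fractional
covers,'' {\it Discrete Math.}, vol. 13, pp. 383--390, 1975.

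\bibitem{SV} M. Schwartz and A. Vardy, ``On the stopping distance and the
stopping redundancy of codes,'' {\it IEEE Trans. Inform. Theory}, vol. 52,
pp. 922--932, 2006.

\bibitem{St} S. K. Stein, ``Two combinatorial covering theorems,''
{\it J. Combin. Theory Ser. A}, vol. 16, pp. 391--397, 1974.

\end{thebibliography}

\end{document}
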